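\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\Prob{\mathrm{Prob}}
\def\la{\langle}
\def\ra{\rangle}
\def\sparse{\mathrm{sparse}}
\def\Search{\mathrm{Search}}
\def\qed{\hfill$\Box$}

\begin{document}
\title{Sparse minimization from function values\\ by pipelined adaptive sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimization of a convex function of $n$ variables from its values when the minimizer is sparse or has small $\ell_1$-norm. Suppose that the gradient is $L$-Lipschitz in the Euclidean norm and that the minimizer lies within $\ell_1$-distance $R$ of the starting point. We show that order of $T=LR^2/\epsilon$ values are necessary and sufficient for accuracy $\epsilon$, in all dimensions from $CT^5$ to $\exp\{T^A\}$ with fixed $A$. Thus the factor $\ln n$ in the bounds for Stochastic Mirror Descent can be removed, while acceleration is impossible. For an $s$-sparse minimizer and condition number $K$, reducing the error by a large constant factor costs order of $sK$ values in a similar range of dimensions.

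The upper bounds rest on a new result in compressed sensing. A $(1+\varepsilon)$-approximate $k$-sparse recovery of an arbitrary vector is possible from $O(k/\varepsilon)$ adaptive linear measurements as soon as $k/\varepsilon$ exceeds a fixed positive power of $\ln n$. This is optimal, and removes the factor $\ln\ln n$ from the bound of Indyk, Price and Woodruff.
\end{abstract}

\section{Introduction}
The subject of this paper is the convex optimization problem
\begin{equation}\label{prob}
g_*=\min_{x\in\bR^n}g(x)
\end{equation}
in which $\nabla g$ is $L$-Lipschitz in the Euclidean norm and $g$ is accessible only through an oracle returning its values. The dimension $n$ is much larger than the affordable number of oracle calls, so not even one gradient can be computed. What makes the problem tractable is the structure of the optimal solution $x_*$: it is $s$-sparse or, more generally, lies within $\ell_1$-distance $R$ of the starting point. The gradients of $g$ may be dense.

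Our starting point is the work of Juditsky, Kulunchakov and Tsyntseus \cite{JKT} on sparse recovery by Stochastic Approximation. They analyze Stochastic Mirror Descent (SMD) when the variance of the gradient observation is controlled by the suboptimality of the search point. Problem \eqref{prob} fits this framework. If $\phi$ is a vector of independent random signs, a finite difference gives $\phi^T\nabla g(x)$, and the unbiased estimate $\phi\phi^T\nabla g(x)$ of the gradient satisfies
\[
\bE\{\|\phi\phi^T\nabla g(x)\|_\infty^2\}=\|\nabla g(x)\|_2^2\le 2L[g(x)-g_*].
\]
The analysis of \cite{JKT} therefore yields an $\epsilon$-solution from $O(T\ln n)$ values, where $T=LR^2/\epsilon$. When $x_*$ is $s$-sparse and $g$ grows quadratically with parameter $\kappa$, their multistage method halves the error every $O(sK\ln n)$ values, where $K=L/\kappa$.

These bounds raise two questions. With exact gradients, accelerated methods need only $O(\sqrt T)$ or $O(\sqrt K)$ steps. Can the linear dependence on $T$ and $K$ be improved here? And does the factor $\ln n$ belong to the problem or to the method?

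Existing approaches leave both questions open. Without structure, the complexity of derivative-free minimization is polynomial in $n$; see \cite{NS} for algorithms and \cite{Ker,Wu} for recent results on the complexity with exact values. In the $\ell_1$ setup, the methods of \cite{GDG} use either $T$ or $\sqrt{nT}$ values, up to logarithmic factors, so that acceleration helps only when $T>n$. Acceleration under state-dependent noise \cite{IJLL} saves iterations but not samples. Another line of work assumes that the gradients themselves are nearly sparse and estimates them by compressed sensing. This costs $O(s\ln n)$ values per gradient \cite{WDBS,CMYZ}, or $O(s\ln\ln n)$ values when directions are chosen adaptively \cite{QT}.

The last bound comes from adaptive sparse recovery, where the role of $n$ has itself been unsettled. The task is to find a $k$-sparse approximation of $x\in\bR^n$ with Euclidean error within a factor $1+\varepsilon$ of the best possible. For constant $\varepsilon$, nonadaptive schemes need order of $k\ln(n/k)$ linear measurements \cite{DIPW}. Indyk, Price and Woodruff \cite{IPW} showed that $O(\varepsilon^{-1}k\ln\ln n)$ adaptive measurements suffice, and \cite{NSWZ} improved this to $O(\varepsilon^{-1}k\ln\ln\varepsilon^{-1}+k\ln\ln(n/k))$. The known lower bound is $\Omega(k/\varepsilon+\ln\ln n)$ \cite{ACD,PW}; stronger bounds hold when few rounds of adaptivity are allowed \cite{KP}. To our knowledge, it was not known whether the product $k\ln\ln n$ is necessary.

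Our results are stated in terms of
\begin{equation}\label{Lam}
\Lambda(m)=1+\frac{\ln\ln n}{\ln(2m)},\qquad m\ge1,\ n\ge3.
\end{equation}
Note that $\Lambda(m)\le 1+A$ whenever $n\le\exp\{m^A\}$.
\begin{itemize}
\item An $\epsilon$-solution to \eqref{prob} can be found from $O(T\Lambda(T))$ values (Theorem \ref{th:l1}). For a sparse minimizer, the expected inaccuracy decreases linearly, its bound being halved every $O(sK\Lambda(sK))$ values (Theorem \ref{th:sparse}).
\item Once $n$ exceeds a polynomial in these parameters, every randomized method needs $\Omega(T)$ and $\Omega(sK)$ values, respectively (Theorem \ref{th:low}). This holds with exact values and unrestricted query points.
\item Adaptive sparse recovery is possible from $O(\varepsilon^{-1}k\,\Lambda(k/\varepsilon))$ measurements (Theorem \ref{th:cs}). This is the optimal $O(k/\varepsilon)$ whenever $k/\varepsilon\ge(\ln n)^\gamma$ for a fixed $\gamma>0$.
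\end{itemize}

The last statement may look paradoxical, since locating a single entry takes $\ln\ln n$ measurements. The explanation is that one measurement can serve many searches which have reached different levels of accuracy. The most advanced search reads it first. Later, when that search has determined its entry precisely, its contribution is subtracted and the same measurement is read by the next search. A second device removes the logarithm from the optimization itself: coordinates which have proved useful are revisited at a rate growing faster than linearly in their past usefulness.

Section \ref{sec:main} sets up the problem, describes the search and descent algorithms, and states the upper and lower bounds. Section \ref{sec:appl} treats adaptive sparse recovery. Proofs are collected in the appendix.

\section{Sparse solutions to the derivative-free optimization problem}\label{sec:main}
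\subsection{Problem statement}
A method for \eqref{prob} chooses query points sequentially, possibly at random, and receives the exact values of $g$ at these points. Its cost is the number of queries. We use the following assumptions, with known parameters.

\paragraph{Assumption [A1].} {\em The function $g$ is convex, attains its minimum at $x_*$, and $\|\nabla g(x)-\nabla g(x')\|_2\le L\|x-x'\|_2$ for all $x,x'\in\bR^n$.}

\paragraph{Assumption [A2].} {\em The vector $x_*$ has at most $s$ nonzero entries, and $g(x)-g_*\ge\frac\kappa2\|x-x_*\|_2^2$ for all $x$.}

\medskip
Let $\sparse(x)$ be the vector obtained by keeping the $s$ entries of $x$ of largest magnitude. Since $\|\sparse(x)-x\|_2\le\|x_*-x\|_2$ and $\sparse(x)-x_*$ is $2s$-sparse, {\bf A2} implies, as in \cite{JKT},
\begin{equation}\label{spars}
\|\sparse(x)-x_*\|_1^2\le 8s\|x-x_*\|_2^2\le 16s\kappa^{-1}[g(x)-g_*].
\end{equation}

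\paragraph{Measurements.} A {\em measurement} of a vector $z$ with {\em tolerance} $\eta$ returns, for a vector $v$ of our choice, an arbitrary number within $\eta$ of $\la v,z\ra$. It is {\em exact} if $\eta=0$. Under {\bf A1},
\[
\big|t^{-1}[g(x+tv)-g(x)]-\la v,\nabla g(x)\ra\big|\le \tfrac12Lt\|v\|_2^2,\qquad t>0.
\]
Hence two values of $g$ provide a measurement of $\nabla g(x)$ with any positive tolerance, and it suffices to count measurements.

Below, $c$ and $C$ are positive absolute constants, $a\lesssim b$ stands for $a\le Cb$, and $e_j$ is the $j$-th basis vector. The function $\Lambda$ is nonincreasing and satisfies
\begin{equation}\label{slow}
\Lambda(m)\le\big(1+\log_2(m'/m)\big)\Lambda(m'),\qquad 1\le m\le m'.
\end{equation}
All our algorithms use polynomially many arithmetic operations. Their numerical constants are large, and we have not tried to optimize them.

\subsection{Pipelined search algorithm}
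Suppose that we can measure the concatenation of $m$ unknown vectors $z^1,\dots,z^m\in\bR^n$. We want to locate the dominant entry of each vector which has one of magnitude at least a given $\vartheta>0$. Put
\[
q=100,\qquad B_\ell=2^{11\cdot4^\ell},\qquad D=\min\{\ell\ge1:B_\ell\ge n\},\qquad c_0=10^{-4}B_0^{-5}.
\]
Thus $B_{\ell+1}=B_\ell^4$ and $D\lesssim1+\ln\ln n$.

\paragraph{Search in one vector.} We use a variant of the procedure of \cite{IPW}. For each vector $z=z^b$ draw independent $\xi_i\sim{\cal N}(0,1)$, $i\le n$, and independent {\em labels} $a_\ell(i)$, $0\le\ell\le D$, uniformly distributed on
\[
{\cal A}_\ell=\{1\}\times\{0,B_\ell^{-1},2B_\ell^{-1},\dots,1-B_\ell^{-1}\}^q\subset\bR^{q+1}.
\]
Measure $\zeta=\sum_i\xi_iz_i$ with tolerance $c_0\vartheta$, and let $r$ be the absolute value of the result plus $c_0\vartheta$. Then $|\zeta|\le r\le|\zeta|+2c_0\vartheta$. A {\em cell of level $\ell$} is the set of all indices with prescribed labels $a_0,\dots,a_{\ell-1}$. The {\em sketch} of such a cell $S$ is
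\[
u_\ell(S)=\sum_{i\in S}\mu_ia_\ell(i),\qquad \mu_i=\xi_iz_i/r.
\]

The search starts with $S_0=\{1,\dots,n\}$. At level $\ell$ it receives a {\em reading}, that is, an estimate $\widehat u_\ell$ of $u_\ell=u_\ell(S_\ell)$. Let $A_\ell$ be the first entry of $\widehat u_\ell$.
\begin{itemize}
\item If $|A_\ell|<1/2$, the vector is {\em dropped at level $\ell$}, and we set $u_{\ell'}=0$ for $\ell'>\ell$.
\item Otherwise, let $\alpha_\ell$ be the point of ${\cal A}_\ell$ nearest to $\widehat u_\ell/A_\ell$, and put $S_{\ell+1}=\{i\in S_\ell:a_\ell(i)=\alpha_\ell\}$.
\end{itemize}
The output is an element of $S_D$, or an arbitrary index if there is none.

It remains to supply the readings. To measure $u_\ell$ {\em directly} means to measure each of its $q+1$ entries with tolerance $B_\ell^{-5}$. Doing so at all levels would cost order of $mD$ measurements. Instead, we add up sketches of different levels.

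\paragraph{Algorithm 1 [Pipelined search]}
\begin{description}
\item[]{\em Initialization:} Obtain the readings of level 0 directly. Put $d=\lfloor\log_2m\rfloor+1$ and split the levels $1,\dots,D$ into $\lceil D/(d+1)\rceil$ groups of at most $d+1$ consecutive levels. Process the groups in increasing order, as follows.

Let $\ell_*$ be the top level of the current group. Call its other levels {\em packed}, and assign them the delays $p_\ell=2^{\ell_*-1-\ell}-1$.

\item[]{\em Step $t=2-m,\dots,m$} (vectors with index outside $\{1,\dots,m\}$ are ignored):
\begin{enumerate}
\item Measure, with tolerance 1, the entries of the {\em packet}
\begin{equation}\label{packet}
y_t=\sum_{\ell\text{ packed}}B_{\ell+1}\,u_\ell^{\,t+p_\ell},
\end{equation}
where the superscript is the index of the vector.
\item Complete vector $t$. Unless it has been dropped, read its level $\ell_*-1$ (if packed) by \eqref{read}, and then its level $\ell_*$ directly. For each packed $\ell$ form a {\em replica} $\widetilde u_\ell$ of its sketch $u_\ell$:
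\[
\widetilde u_\ell=\begin{cases}
0&\text{if it was dropped below level }\ell,\\
\text{a direct measurement of }u_\ell&\text{if it was dropped at level }\ell\text{ or }\ell+1,\\
A_{\ell+1}\alpha_\ell&\text{otherwise.}
\end{cases}
\]
\item Perform all outstanding readings for which the required replicas are available, according to
\begin{equation}\label{read}
\widehat u_\ell^{\,\tau+p_\ell}=B_{\ell+1}^{-1}\Big(y_\tau-\sum_{\ell<\ell'<\ell_*}B_{\ell'+1}\,\widetilde u_{\ell'}^{\,\tau+p_{\ell'}}\Big),\qquad\tau\le t.
\end{equation}
\end{enumerate}
\end{description}

A reading of level $\ell$ is blurred by the lower levels in its packet. It is accurate enough to identify the next label, but not accurate enough to be subtracted. The reading of level $\ell+1$ is much more accurate, and this is what makes the replica usable. Superposition with successive cancellation is a classical idea in information theory \cite{Cover}. The point here is to make it work for unknown real amplitudes and for searches which need feedback. The weights in \eqref{packet} are only polynomial in $n$.

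\begin{proposition}\label{pr:pipe}
Algorithm 1 is well defined and makes $O(m\Lambda(m))$ measurements. For every $b$ and $j$ such that
\begin{equation}\label{peak}
|z^b_j|\ge\vartheta,\qquad\|z^b-z^b_je_j\|_2\le c_0|z_j^b|,
\end{equation}
the output for vector $b$ equals $j$ with probability at least $0.95$, whatever the other vectors are. With exact measurements the same holds for $\vartheta=0$, provided that $z_j^b\ne0$ (vectors with $r=0$ are then discarded at the outset).
\end{proposition}

To search in a single vector $z$, we distribute its coordinates independently and uniformly among $\lceil50m/c_0^2\rceil$ buckets and apply Algorithm 1 to the restrictions of $z$ to the buckets. We call this procedure $\Search(m,\vartheta)$.

\begin{corollary}\label{cor:search}
$\Search(m,\vartheta)$ makes $O(m\Lambda(m))$ measurements and returns a list of $O(m)$ indices. Let $H$ be any set of at most $m$ indices. Each $j$ with $z_j\neq0$, $|z_j|\ge\vartheta$ and $mz_j^2\ge\sum_{i\notin H}z_i^2$ is listed with probability at least $0.9$.
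\end{corollary}

\subsection{Descent algorithm}
One search for the relevant entries of $\nabla g(x)$ costs about $T$ measurements. A gradient step along these entries may gain only a fraction $1/T$ of the current inaccuracy. So we cannot afford such a search at every step, and must remember which coordinates were useful.

We do so by giving each coordinate an account of coins. A large partial derivative earns coins, a fruitless inspection costs one coin, and a coordinate with $w$ coins is inspected at rate $w^{3/2}$. Bandit rules for sampling coordinates appear in \cite{NSYD}, and power potentials were used to remove a logarithm from bandit regret in \cite{AB}.

Fix a center $y$, a radius $R$ and $0<\Delta\le LR^2/2$, and put
\[
F(x)=g(x)+\frac{\Delta}{R^2}\|x-y\|_2^2,\qquad\lambda=\frac{\Delta}{80R},\qquad M=\frac{6400L\Delta}{\lambda^2}.
\]
The gradient of $F$ is $2L$-Lipschitz, and $M$ is a constant multiple of $LR^2/\Delta$.

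\paragraph{Algorithm 2 [Descent]}
\begin{description}
\item[]{\em Initialization:} Take a starting point $x$. Set the clock and all accounts $w_j$ to zero.
\item[]{\em Iteration:}
\begin{enumerate}
\item Measure $\la\nabla F(x),x-y\ra$ with tolerance $\Delta/8$. If the result is at least $3\Delta/8$, replace $x$ with $x-\Delta(x-y)/(8L\|x-y\|_2^2)$ and repeat this step.
\item Draw one of the following actions with probability proportional to its weight. Advance the clock by $1/Z$, where $Z$ is the sum of all weights.
\begin{itemize}
\item {\em Probe $j$}, of weight $w_j^{3/2}$, for each $j\le n$: put $J=\{j\}$.
\item {\em Search at height $h$}, of weight $h^{3/2}$, for each $h=8,16,32,\dots$ with $h^2\le M$: let $J$ be the output of $\Search(\lceil M/h^2\rceil,\lambda)$ on $\nabla F(x)$.
\item {\em Test}, of weight 3: draw $\xi\sim{\cal N}(0,I)$ and measure $\la\xi,\nabla F(x)\ra/\lambda$ with tolerance 1. Raise an {\em alarm} if the result is at least $\sqrt M/2$ in magnitude. Put $J=\emptyset$.
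\end{itemize}
\item For $j\in J$, measure $\partial_jF(x)/\lambda$ with tolerance 1, with result $\nu_j$. Call $j$ a {\em hit} if $|\nu_j|\ge4$. For all hits simultaneously, subtract $\lambda\nu_j/(2L)$ from $x_j$ and add $\lfloor|\nu_j|\rfloor$ to $w_j$. If the action was a probe of $j$ and $j$ is not a hit, subtract 1 from $w_j$.
\end{enumerate}
\item[]{\em Output:} An alarm is also raised if the number of measurements is about to exceed $C_1M\Lambda(M)$. Return $x$ at the first alarm, or after the iteration in which the clock reaches 200.
\end{description}

The alarm signals that the radius $R$ may be too small.

\begin{proposition}\label{pr:desc}
Let {\bf A1} hold, let the absolute constant $C_1$ be large enough, and put $\theta=\max\{1,\|x_*-y\|_1/R\}$. Algorithm 2 never increases $F$. Moreover,
\begin{itemize}
\item[(i)] the probability that it stops without an alarm at a point with $F(x)>g_*+2\theta^2\Delta$ is at most $0.01$;
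\item[(ii)] if $F\le g_*+4\Delta$ at the starting point, the probability of an alarm is at most $0.01$.
\end{itemize}
\end{proposition}

\subsection{Multistage algorithms}
We first drive $\Delta$ down while keeping the center fixed.

\paragraph{Algorithm 3.} Given $y$, $R$ and $\epsilon\le LR^2/2$, put $T=LR^2/\epsilon$ and $\bar k=\lceil\log_2T\rceil$. Start at $x=y$. For $k=1,\dots,\bar k$, run Algorithm 2 with $\Delta=2^{-k-1}LR^2$ a total of $\bar k-k+2$ times, each time from the current point and ignoring alarms. Output the last point $\widehat x$.

\begin{theorem}\label{th:l1}
Let {\bf A1} hold and $\|x_*-y\|_1\le R$. Algorithm 3 uses at most $CT\Lambda(T)$ values of $g$, and $g(\widehat x)-g_*\le\epsilon$ with probability at least $0.99$.
\end{theorem}

Under {\bf A2} we move the center by sparsification, following \cite{JKT}. The alarm lets the method recover from unsuccessful stages.

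\paragraph{Algorithm 4.} Given $x_0$ and $\Delta_0>0$ with $g(x_0)-g_*\le\Delta_0$, put $R_0=\sqrt{16s\Delta_0/\kappa}$. At stage $k=1,2,\dots$:
\begin{enumerate}
\item Run Algorithm 3 with $y=\sparse(x_{k-1})$, $R=2R_{k-1}$ and $\epsilon=\kappa R_{k-1}^2/(64s)$. Continue with one extra run of Algorithm 2, using the last value of $\Delta$.
\item Let $x_k$ be the resulting point or $x_{k-1}$, whichever has the smaller value of $g$.
\item Put $R_k=2R_{k-1}$ if the extra run raised an alarm, and $R_k=R_{k-1}/2$ otherwise.
\end{enumerate}

\begin{theorem}\label{th:sparse}
Let {\bf A1} and {\bf A2} hold, and let $K=L/\kappa$. The last point $\widehat x_N$ produced by Algorithm 4 within $N$ values of $g$ satisfies
\begin{equation}\label{lin}
\frac{\kappa}{16s}\bE\{\|\sparse(\widehat x_N)-x_*\|_1^2\}\le\bE\{g(\widehat x_N)\}-g_*\le2\Delta_0\exp\Big\{-\frac{cN}{sK\Lambda(sK)}\Big\}.
\end{equation}
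\end{theorem}

\subsection{Lower complexity bound}
\begin{theorem}\label{th:low}
There are absolute $c,C>0$ with the following property. Let $s\ge1$, $K=L/\kappa\ge24$, $n\ge Cs^3K^5$ and $R>0$. For every randomized method using at most $csK$ values there is a $\kappa$-strongly convex $g$ satisfying {\bf A1} and {\bf A2}, with $\|x_*\|_1=R$ and $g(0)-g_*\le7\kappa R^2/s$, on which the output $\widehat x$ satisfies
\[
\Prob\Big\{g(\widehat x)-g_*>\frac{\kappa R^2}{8s}\Big\}\ge\frac23.
\]
\end{theorem}

Hence reducing the inaccuracy by a factor of 56 takes order of $sK$ values, and $sK$ in \eqref{lin} cannot be replaced by a quantity of smaller order. Taking $s=1$ and $\kappa=8\epsilon/R^2$ and using Theorem \ref{th:l1}, we obtain the following.

\begin{corollary}
Let $T=LR^2/\epsilon\ge192$ and $CT^5\le n\le\exp\{T^A\}$. The smallest number of values needed to find an $\epsilon$-solution with probability $2/3$, for all $g$ satisfying {\bf A1} with $\|x_*\|_1\le R$, lies between $cT$ and $C(1+A)T$.
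\end{corollary}

\paragraph{Remark.} We do not determine the complexity outside this range of dimensions. Nor do we claim that \eqref{lin} is optimal for $N\gg sK$: once the support of $x_*$ is known, an accelerated method can be run on it.

\section{Application to adaptive sparse recovery}\label{sec:appl}
Consider an arbitrary $x\in\bR^n$ observed through exact measurements
\[
\eta_i=\phi_i^Tx,\qquad i=1,\dots,N,
\]
where $\phi_i$ may be random and may depend on $\eta_1,\dots,\eta_{i-1}$. Let $\sigma_k(x)$ be the Euclidean distance from $x$ to the set of $k$-sparse vectors. We assume no knowledge of $\sigma_k(x)$ and no bound on the entries of $x$.

We use batches of decreasing size, as in \cite{GLPS,IPW}. Let $M=2^I$ be the smallest power of two with $M\ge50k/\varepsilon$. In round $i=0,\dots,I$, apply $\Search(2^{-i}M,0)$ to the restriction of $x$ to the indices not listed so far. Finally, measure each listed entry, and let $\widehat x$ keep the $k$ largest of them in magnitude.

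\begin{theorem}\label{th:cs}
Let $0<\varepsilon\le1$. The above procedure makes
\[
N\lesssim\frac k\varepsilon\Big(1+\frac{\ln\ln n}{\ln(2k/\varepsilon)}\Big)
\]
measurements. For every $x\in\bR^n$, with probability at least $0.9$,
\[
\|\widehat x-x\|_2^2\le(1+\varepsilon)\sigma_k^2(x).
\]
\end{theorem}

\paragraph{Remark.} For fixed $\varepsilon$ the bound is $o(k\ln\ln n)$ whenever $k$ and $n$ tend to infinity. For $k/\varepsilon\ge(\ln n)^\gamma$ it matches the lower bound $\Omega(k/\varepsilon)$, valid for $n\ge Ck/\varepsilon$ \cite{ACD,PW}. For constant $k$ and $\varepsilon$ it matches the lower bound $\Omega(\ln\ln n)$ of \cite{PW}, so the factor $\Lambda$ cannot be dropped altogether. A gap remains when $k/\varepsilon$ grows more slowly than every power of $\ln n$.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{pr:pipe}}
{\bf 1$^o$. Schedule and cost.} We have $p_{\ell_*-1}=0$, $p_\ell=2p_{\ell+1}+1$, and $p_\ell\le2^{d-1}-1\le m-1$. The sketch $u_\ell^b$ enters the packet with index $\tau=b-p_\ell$, which lies between $2-m$ and $m$.

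For the lowest level of a group, the cell is known from the previous group or from the initialization. For $\ell=\ell_*-1$, the reading \eqref{read} needs no replica and is available at step $b$. For packed $\ell\le\ell_*-2$, it needs only replicas of vectors with indices at most
\[
\tau+p_{\ell+1}=b-p_{\ell+1}-1.
\]
It is therefore performed by the end of step $b-p_{\ell+1}-1$. This is just before $u^b_{\ell+1}$ enters a packet, so the algorithm is well defined.

Each group uses fewer than $2m$ packets and at most three directly measured sketches per vector. The total number of measurements is $O(m(1+D/d))=O(m\Lambda(m))$.

\medskip\noindent
{\bf 2$^o$. Regular vectors.} The {\em leader} $i_S$ of a nonempty cell $S$ is its first index with the largest $|z_i|$. For $\ell\ge1$, call $z$ {\em $\ell$-regular} if
\begin{itemize}
\item[(a)] for every nonempty cell $S$ of level $\ell$,
\[
\|u_\ell(S)-\mu_{i_S}a_\ell(i_S)\|_\infty\le B_\ell^{-5},\qquad|\mu_i|\le B_\ell^{-5}\quad\forall i\in S\setminus\{i_S\};
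\]
\item[(b)] $\|u_{\ell'}(S)\|_\infty\le B_\ell^{3/2}$ for every cell $S$ of every level $\ell'<\ell$.
\end{itemize}
These conditions involve all cells, so they do not depend on the course of the search. We claim that, for every $z$, they fail with probability at most $\delta_\ell=410\,\ell/B_\ell$.

We may assume $z\ne0$. Since $\zeta\sim{\cal N}(0,\|z\|_2^2)$, we have $r\ge\|z\|_2/B_\ell$ except with probability $1/B_\ell$.

Let $V_S=\sum_{i\in S\setminus\{i_S\}}z_i^2$. Because $z_i^4\le z_i^2z_{i_S}^2$ for $i\in S$,
\[
V_S^2\le\sum_{i,i'\in S,\ i\ne i'}z_i^2z_{i'}^2.
\]
Two distinct indices share a cell of level $\ell$ with probability at most $B_{\ell-1}^{-q}=B_\ell^{-25}$. Hence $\bE\{\sum_SV_S^2\}\le B_\ell^{-25}\|z\|_2^4$.

Given the labels, each entry of $\sum_{i\in S\setminus\{i_S\}}\xi_iz_ia_\ell(i)$ is a centered normal variable with fourth moment at most $3V_S^2$. Also, $\sum_{i\in S\setminus\{i_S\}}\bE\{(\xi_iz_i)^4\}\le3V_S^2$. By the Markov inequality, all these entries and all these terms $\xi_iz_i$, over all cells, are at most $B_\ell^{-6}\|z\|_2$ in magnitude, except with probability $3(q+2)/B_\ell$. Together with the bound on $r$, this gives (a).

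For each level $\ell'$ we have $\bE\{\sum_S\|\sum_{i\in S}\xi_iz_ia_{\ell'}(i)\|_2^2\}\le(q+1)\|z\|_2^2$. So all these norms, for all $\ell'<\ell$, are at most $B_\ell^{1/2}\|z\|_2$, except with probability $\ell(q+1)/B_\ell$. This gives (b) and proves the claim.

\medskip\noindent
{\bf 3$^o$. Replicas.} Say that a vector is {\em read accurately at level $\ell$} if it was dropped below level $\ell$ or
\[
\|\widehat u_\ell-u_\ell\|_\infty\le3B_\ell^{-3/2}.
\]
Direct readings are always accurate. Let $\ell$ be packed. Suppose that a vector is $\ell$- and $(\ell+1)$-regular and is read accurately at level $\ell+1$. We claim that
\begin{equation}\label{replica}
\|\widetilde u_\ell-u_\ell\|_\infty\le2B_\ell^{-5}.
\end{equation}

This is immediate unless $\widetilde u_\ell=A_{\ell+1}\alpha_\ell$, in which case $|A_{\ell+1}|\ge1/2$. Then $S_{\ell+1}$ is nonempty, and its leader $i$ satisfies
\[
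|A_{\ell+1}-\mu_i|\le3B_{\ell+1}^{-3/2}+B_{\ell+1}^{-5}\le B_\ell^{-5}.
\]
In particular, $|\mu_i|>1/3$. As $i\in S_\ell$, the second condition in (a) shows that $i$ is also the leader of $S_\ell$. Since $a_\ell(i)=\alpha_\ell$, the first condition gives $\|u_\ell-\mu_i\alpha_\ell\|_\infty\le B_\ell^{-5}$, and \eqref{replica} follows. Note that we did not use the accuracy of readings at levels $\ell$ and below.

\medskip\noindent
{\bf 4$^o$. Readings.} Consider the term of level $\ell$ in a packet. Suppose that \eqref{replica} holds for all its terms of higher level, and that the vectors contributing its terms of lower level are $\ell$-regular. By \eqref{packet} and \eqref{read},
\[
B_{\ell+1}\|\widehat u_\ell-u_\ell\|_\infty\le1+\sum_{\ell'>\ell}2B_{\ell'+1}B_{\ell'}^{-5}+B_\ell^{3/2}\sum_{\ell'<\ell}B_{\ell'+1}\le2+2B_\ell^{5/2}.
\]
As $B_{\ell+1}=B_\ell^4$, the reading is accurate.

Let $\pi_\ell$ be the largest, over the $m$ vectors, probability of an inaccurate reading at level $\ell$. The indices of the vectors in a packet are deterministic, so 2$^o$, 3$^o$ and the union bound give
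\[
\pi_\ell\le\ell\delta_\ell+\sum_{\ell<\ell'\le D}(2\delta_{\ell'}+\pi_{\ell'}),\qquad\pi_D=0.
\]
By downward induction, $\pi_\ell\le B_\ell^{-1/2}$ for all $\ell\ge1$. Indeed, the right-hand side is then at most $410\ell^2B_\ell^{-1}+3B_\ell^{-2}\le B_\ell^{-1/2}$.

\medskip\noindent
{\bf 5$^o$. Conclusion.} Let $z=z^b$ satisfy \eqref{peak}. Except with probability $0.016+0.01$,
\[
|\xi_j|\ge0.02,\qquad\Big\|\sum_{i\ne j}\xi_iz_ia_0(i)\Big\|_2\le101c_0|z_j|.
\]
Then $\big|r-|\xi_jz_j|\big|\le103c_0|z_j|$. By the choice of $c_0$, we get $|\mu_j|\ge0.99$ and $\|u_0-\mu_ja_0(j)\|_\infty\le B_0^{-5}$.

Except with probability $\sum_{\ell\ge1}(\delta_\ell+\pi_\ell)<0.01$, the vector is regular and is read accurately at all levels. The index $j$ is the leader of every cell containing it. So, on these events, $j\in S_\ell$ implies
\[
\|\widehat u_\ell-\mu_ja_\ell(j)\|_\infty\le4B_\ell^{-3/2}.
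\]
It follows that $|A_\ell|\ge1/2$ and $\|\widehat u_\ell/A_\ell-a_\ell(j)\|_\infty\le16B_\ell^{-3/2}<(2B_\ell)^{-1}$. Hence $\alpha_\ell=a_\ell(j)$ and $j\in S_{\ell+1}$.

By induction, $j\in S_D$. The cell of level $D$ containing $j$ has another element with probability at most $nB_D^{-25}<0.01$. The failure probabilities sum to less than $0.05$. \qed

\paragraph{Proof of Corollary \ref{cor:search}.} The bucket of $j$ contains another element of $H$ with probability at most $0.02$. The sum of $z_i^2$ over its elements outside $H\cup\{j\}$ has mean at most $c_0^2z_j^2/50$, so it exceeds $c_0^2z_j^2$ with probability at most $0.02$. Outside these events the bucket satisfies \eqref{peak}. It remains to apply Proposition \ref{pr:pipe} conditionally on the buckets. \qed

\subsection{Proof of Proposition \ref{pr:desc}}
Write $\gamma_j=|\partial_jF(x)|/\lambda$ at the current point $x$.

\medskip\noindent
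{\bf 1$^o$. Descent.} We have $F(x-v)\le F(x)-\la\nabla F(x),v\ra+L\|v\|_2^2$. A move in step 1 is made only if $\la\nabla F(x),x-y\ra\ge\Delta/4$. A hit satisfies $\nu_j\partial_jF(x)\ge\frac34\lambda\nu_j^2$. Therefore, moves in steps 1 and 3 decrease $F$ by at least
\begin{equation}\label{decr}
\frac{\Delta^2}{64L\|x-y\|_2^2}\qquad\text{and}\qquad\frac{\lambda^2}{8L}\sum_{\text{hits}}\nu_j^2,
\end{equation}
respectively.

\medskip\noindent
{\bf 2$^o$. Proof of (ii).} Here $g_*\le F\le g_*+4\Delta$ throughout the run. Hence $\|x-y\|_2\le2R$ and $\|\nabla F(x)\|_2^2\le16L\Delta$, that is, $\|\gamma\|_2^2\le M/400$.

By \eqref{decr}, there are at most $M$ moves in step 1, and the sum of $\nu_j^2$ over all hits of the run is at most $M$. Each probe either is a hit or spends a coin earned by a hit. So there are at most $M/16+M/4\le M$ probes.

The clock never exceeds 201. Thus an action of fixed weight $a$ is drawn at most $201a$ times in expectation. By Corollary \ref{cor:search} and \eqref{slow}, the expected cost of all searches, including the ensuing step 3, is at most
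\[
C\sum_hh^{3/2}\,\frac M{h^2}\,(1+2\log_2h)\Lambda(M)\lesssim M\Lambda(M).
\]
The expected total cost is therefore $O(M\Lambda(M))$, with a constant independent of $C_1$. For large $C_1$, the budget is exhausted with probability at most $0.005$.

The expected number of tests is at most 603. A test raises an alarm only if a standard normal variable exceeds 8 in magnitude. This proves (ii).

\medskip\noindent
{\bf 3$^o$. Drift of one account.} Let $\varphi(w)=(1+w)^{-1/2}$. Condition on the history at the beginning of step 2, and let $\Gamma_j$ be $Z$ times the expected increment of $\varphi(w_j)$ in this iteration, with the budget disregarded.

Only a fruitless probe increases $\varphi(w_j)$. Since $w^{3/2}[\varphi(w-1)-\varphi(w)]\le1/2$ for $w\ge1$, we always have $\Gamma_j\le1/2$. We claim that
\begin{equation}\label{drift}
\|\gamma\|_2^2\le M\quad\Longrightarrow\quad\Gamma_j\le1-\gamma_j/20.
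\end{equation}

This is clear for $\gamma_j<8$. Let $\gamma_j\ge8$. Whenever $j\in J$, it is a hit and earns at least $\gamma_j-2\ge\gamma_j/2$ coins. This decreases $\varphi(w_j)$ by at least $\frac14\gamma_j(w_j+\gamma_j)^{-3/2}$.

There is an admissible height with $h\le\gamma_j<2h$. By Corollary \ref{cor:search} with $H=\emptyset$, the search at this height lists $j$ with probability at least $0.9$. Consequently,
\[
Z\,\Prob\{j\in J\}\ge w_j^{3/2}+0.9(\gamma_j/2)^{3/2}\ge\tfrac15(w_j+\gamma_j)^{3/2}.
\]
Thus $\Gamma_j\le-\gamma_j/20$, and \eqref{drift} follows.

\medskip\noindent
{\bf 4$^o$. Proof of (i).} Put $\pi_j=|[x_*-y]_j|/(\theta R)$, so that $\sum_j\pi_j\le1$. Let $V=1+\sum_j\pi_j\varphi(w_j)$ before an alarm, and $V=0$ after it. Then $0\le V\le2$, and exhausting the budget can only decrease $V$.

Call an iteration {\em active} if it reaches step 2 with $F(x)>g_*+2\theta^2\Delta$. We show that in an active iteration the conditional expected increment of $V$ is at most $-1/Z$.

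If $\|\gamma\|_2^2>M$, a test raises an alarm with probability at least $1/2$. So $Z$ times the expected increment is at most $\frac12-\frac32=-1$.

Now let $\|\gamma\|_2^2\le M$. Since $F(x_*)\le g_*+\theta^2\Delta$, convexity gives $\la\nabla F(x),x-x_*\ra\ge\theta^2\Delta\ge\theta\Delta$. On leaving step 1 we have $\la\nabla F(x),x-y\ra\le\Delta/2$. Hence $\la\nabla F(x),y-x_*\ra\ge\theta\Delta/2$, and
\[
\sum_j\pi_j\gamma_j\ge\frac{\Delta}{2R\lambda}=40.
\]
By \eqref{drift}, $\sum_j\pi_j\Gamma_j\le1-2=-1$, as required.

By 1$^o$, the active iterations form an initial segment of the run, and their number is bounded by the budget. Summing the increments gives $\bE\{\sum_{\rm active}1/Z\}\le2$. On the event in (i), all iterations are active and this sum is at least 200. The Markov inequality completes the proof. \qed

\subsection{Proof of Theorems \ref{th:l1} and \ref{th:sparse}}
{\bf 1$^o$.} In the situation of Theorem \ref{th:l1} we have $\theta=1$. Let $\Delta^{(k)}=2^{-k-1}LR^2$, and let $F_k$ be the corresponding function $F$. The inequality
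\begin{equation}\label{inv}
F_k(x)\le g_*+2\Delta^{(k)}
\end{equation}
holds for $k=0$ at $x=y$. If it holds for $k-1$, then $F_k(x)\le F_{k-1}(x)\le g_*+4\Delta^{(k)}$.

By Proposition \ref{pr:desc}, each run with $\Delta=\Delta^{(k)}$ preserves the latter bound and achieves \eqref{inv} with conditional probability at least $0.98$. Once achieved, \eqref{inv} is preserved too. So \eqref{inv} holds at the end, with $k=\bar k$, except with probability $\sum_{i\ge2}0.02^i<0.01$. In that case $g(\widehat x)-g_*\le2\Delta^{(\bar k)}\le\epsilon$.

By \eqref{slow}, the cost is always at most $C\sum_{i\ge0}(i+2)(i+1)2^{-i}T\Lambda(T)\lesssim T\Lambda(T)$. This proves Theorem \ref{th:l1}.

\medskip\noindent
{\bf 2$^o$.} A stage of Algorithm 4 has $T=256sK$, so it costs $O(sK\Lambda(sK))$ values. Put
\[
\rho_k^2=16s\kappa^{-1}[g(x_k)-g_*],\qquad W_k=\max\{R_k,\rho_k^2/R_k\}.
\]
Then $\rho_k$ is nonincreasing, $\rho_k\le W_k$, $W_0=R_0$, and always $W_k\le2W_{k-1}$. We show that $W_k\le W_{k-1}/2$ with conditional probability at least $0.97$.

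By \eqref{spars}, at stage $k$ we have $\theta\le\max\{1,\rho_{k-1}/(2R_{k-1})\}$. Suppose that the extra run raises no alarm. Outside the event in Proposition \ref{pr:desc}(i), $g(x_k)-g_*\le\theta^2\epsilon$, that is,
\[
\rho_k\le\max\{R_{k-1}/2,\ \rho_{k-1}/4\}.
\]
As $R_k=R_{k-1}/2$, this gives $W_k\le W_{k-1}/2$.

If the extra run raises an alarm and $\rho_{k-1}>2R_{k-1}$, then
\[
W_k\le\max\Big\{2R_{k-1},\frac{\rho_{k-1}^2}{2R_{k-1}}\Big\}=W_{k-1}/2.
\]
Finally, if $\rho_{k-1}\le2R_{k-1}$, an alarm in the extra run has probability at most $0.02$, by 1$^o$ and Proposition \ref{pr:desc}(ii).

Consequently, $\bE\{W_k^2\}\le(\frac14+0.12)\bE\{W_{k-1}^2\}$, and $\bE\{g(x_k)\}-g_*\le2^{-k}\Delta_0$. Together with \eqref{spars}, this implies \eqref{lin}. \qed

\subsection{Proof of Theorem \ref{th:low}}
We add up $s$ functions of disjoint blocks of variables. Each looks like a quadratic with a noisy linear term, except in a hidden region which leads to a 1-sparse minimizer. Step 3$^o$ adapts the averaging argument of \cite{ACD}.

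Put $Q=K/3\ge8$ and $p=\lfloor n/s\rfloor$. Let $N\le csK$ be the number of queries.

\medskip\noindent
{\bf 1$^o$. One block.} Let $t_*=1+2/Q$. We use the following functions on $\bR$.
\begin{itemize}
\item The continuous function $\psi$ vanishes outside $[1/Q,t_*]$, equals 1 on the interval ${\cal I}=[2/Q,1+1/Q]$, and is linear on the two remaining intervals. Its primitive $\Psi(t)=\int_0^t\psi$ satisfies $\Psi(t_*)=1$.
\item The $C^1$ function $P$ vanishes for $t\le2/Q$, and $P''=(Q-4)1_{\cal I}$. Put $\beta=Qt_*-P'(t_*)=7-4/Q$.
\item The odd $C^1$ function $\omega$ has derivative 1 on $[0,\frac14]$, derivative 0 on $[\frac34,\infty)$, and a linear derivative in between. Thus $|\omega|\le\frac12$ and $|\omega''|\le2$.
\end{itemize}
Let $\chi(x)=\chi_0(\|x\|_2/\rho)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Here $\rho=C_2Q$ with a large absolute $C_2$. For $j\le p$ and $w,x\in\bR^p$ define
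\begin{align*}
\Phi(x)&=\Psi(x_j)\,\omega(\la w,x\ra)-P(x_j),\\
f_{j,w}(x)&=\tfrac Q2\|x\|_2^2-\beta x_j-\la w,x\ra+\chi(x)\Phi(x).
\end{align*}
We claim that if
\begin{equation}\label{adm}
\|w\|_2^2\le Q/12,\qquad|w_j|\le1/5,
\end{equation}
then $f_{j,w}$ is 1-strongly convex, has a $3Q$-Lipschitz gradient, and is minimized at $t_*e_j$.

The gradient is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Let $v_\perp=v-v_je_j$. Then
\[
v^T\nabla^2\Phi\,v=(\psi'\omega-P'')v_j^2+2\psi\omega'v_j\la w,v\ra+\Psi\omega''\la w,v\ra^2.
\]
The last two terms are together at most $v_j^2+3\la w,v\ra^2\le2v_j^2+\frac Q2\|v_\perp\|_2^2$ in magnitude. The quantity $Q+\psi'\omega-P''$ equals 4 on ${\cal I}$ and lies in $[Q/2,3Q/2]$ elsewhere. So the eigenvalues of $QI+\nabla^2\Phi$, and hence those of $QI+\chi\nabla^2\Phi$, lie in $[2,2Q]$.

Furthermore, $\|\nabla\Phi\|_2\le2Q$ and $\Phi(0)=0$. The Hessian terms containing derivatives of $\chi$ therefore have norm at most $CQ/\rho\le1$. This gives the stated curvature bounds.

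At $x=t_*e_j$ we have $\chi=1$, $\nabla\chi=0$, $\psi=0$, $\Psi=1$ and $\omega'=1$. So the gradient equals $(Qt_*-\beta-P'(t_*))e_j-w+w=0$, and the claim follows. Also,
\[
f_{j,w}(0)=0,\qquad f_{j,w}(t_*e_j)=\tfrac Q2t_*^2-P(t_*)-\beta t_*\ge-7t_*.
\]

\medskip\noindent
{\bf 2$^o$. The random instance.} Draw independently uniform indices $j_b\le p$ and vectors $w_b\sim{\cal N}(0,\sigma^2I_p)$, $b=1,\dots,s$, where $\sigma^2=Q/(24p)$. Put $f(x)=\sum_bf_{j_b,w_b}(x_b)$. The remaining $n-sp$ variables enter through the known term $\frac12\|\cdot\|_2^2$, and we ignore them. By the Chebyshev inequality, \eqref{adm} holds in all blocks except with probability $CsQ/p\le0.02$.

Let $f^\circ$ be obtained from $f$ by replacing $\omega(t)$ with $t$. It is affine in $w=(w_1,\dots,w_s)$:
\[
f^\circ(x)=\sum_b\Big[\tfrac Q2\|x_b\|_2^2-\beta x_{b,j_b}-\chi(x_b)P(x_{b,j_b})\Big]-\la w,U(x)\ra,
\]
where $U(x)_b=[1-\chi(x_b)\Psi(x_{b,j_b})]x_b$.

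Fix the internal randomness of the method and the indices $j_b$, and run the method on $f^\circ$. Let $x^t$ be its queries. Let $v^t$ be the Gram--Schmidt orthonormalization of the vectors $U(x^t)$, with $v^t=0$ in case of linear dependence. The responses are equivalent to the numbers $Y_t=\la w,v^t\ra$.

By induction on $t$, the conditional law of $w$ given $Y_1,\dots,Y_{t-1}$ is normal. Its mean is $\sum_{\tau<t}Y_\tau v^\tau$, and its covariance is $\sigma^2$ times the projector onto the orthogonal complement of $v^1,\dots,v^{t-1}$. In particular, $Y_t$ is conditionally ${\cal N}(0,\sigma^2\|v^t\|_2^2)$. It follows that
\[
\bE\Big\{\sum_{b:\,\|x^t_b\|_2\le2\rho}\la w_b,x_b^t\ra^2\Big\}\le4\rho^2\sigma^2(N+s).
\]
If this sum is at most $1/16$, then $f(x^t)=f^\circ(x^t)$. Hence the runs on $f$ and $f^\circ$ differ with probability at most $64\rho^2\sigma^2N(N+s)\lesssim s^2Q^5/p$. This is at most $0.02$ when the constant $C$ in the theorem is large enough.

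\medskip\noindent
{\bf 3$^o$. Information on one block.} Say that a query $x$ {\em exposes} index $i$ of block $b$ if $\|x_b\|_2\le2\rho$ and $x_{b,i}>1/Q$. It exposes at most $4\rho^2Q^2$ indices of the block. We treat the output $\widehat x$ as query number $N+1$, which exposes only the first index maximizing $\widehat x_{b,i}$. Block $b$ is {\em found} if that index is $j_b$. Put
\[
E_b(t)=\sum_{\tau\le t}\|v_b^\tau\|_2^2,\qquad\bar E=20N/s.
\]
Since $\sum_bE_b(N)\le N$, in the run on $f^\circ$ at most $s/20$ blocks have $E_b(N)>\bar E$.

Fix $b$ and all $j_{b'}$ with $b'\ne b$. For $0\le i\le p$, let $f^i$ be $f^\circ$ with its $b$-th summand replaced by
\[
\tfrac Q2\|x_b\|_2^2-\la w_b+\beta e_i,x_b\ra,\qquad e_0:=0.
\]
In the runs on $f^i$, define $v^t$ and $E_b(t)$ using $U(x)_b=x_b$. Let ${\cal E}$ be the set of indices of block $b$ exposed by the queries $t$ with $E_b(t-1)\le\bar E$.

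If $j_b=i$, the runs on $f^\circ$ and $f^i$ make the same queries up to and including the first one which exposes $i$, and have the same vectors $v^t$ before it. So, if block $b$ is found and $E_b(N)\le\bar E$ in the former run, then $i\in{\cal E}$ in the latter.

The run on $f^i$ is a function, the same for all $i$, of the numbers $Y_t=\la w,v^t\ra+\beta\la e_i,v_b^t\ra$. The quantity $E_b(t)$ is known before $Y_t$ is observed. The set ${\cal E}$ is determined by the stopped sequence $(Y_t:E_b(t)\le\bar E)$, whose law we denote by $\mathsf P_i$. By the chain rule for the Kullback--Leibler divergence,
\[
\frac1p\sum_{i=1}^p{\rm KL}(\mathsf P_0\|\mathsf P_i)=\frac{\beta^2}{2\sigma^2p}\,\bE_{\mathsf P_0}\Big\{\sum_{t:\,E_b(t)\le\bar E}\|v_b^t\|_2^2\Big\}\le\frac{588\bar E}{Q}.
\]
The Pinsker and Jensen inequalities now give
\[
\frac1p\sum_{i=1}^p\mathsf P_i\{i\in{\cal E}\}\le\frac{4\rho^2Q^2N+1}{p}+\sqrt{\frac{294\bar E}Q}\le0.075,
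\]
provided that $c$ is small and $C$ is large.

\medskip\noindent
{\bf 4$^o$. Conclusion.} By 3$^o$, the expected fraction of blocks found in the run on $f^\circ$ is at most $0.05+0.075=1/8$. So at least half of them are found with probability at most $1/4$. By 2$^o$, there is a realization of $f$ satisfying \eqref{adm} in all blocks on which this happens with probability at most $0.27/0.98<1/3$.

If block $b$ is not found, then $\|\widehat x_b-t_*e_{j_b}\|_2^2\ge t_*^2/2$. By strong convexity, with probability at least $2/3$ we have $f(\widehat x)-\min f>st_*^2/8$. On the other hand, $f(0)-\min f\le7st_*$. It remains to apply this to the rescaled functions $g(x)=\kappa a^2f(x/a)$ with $a=R/(st_*)$. \qed

\subsection{Proof of Theorem \ref{th:cs}}
The bound on $N$ follows from Corollary \ref{cor:search} and \eqref{slow}.

Let $H$ index the $k$ largest entries of $x$ in magnitude, and put $\tau=\sigma_k(x)$ and $m_i=2^{-i}M$. Call $j\in H$ {\em eligible} in round $i$ if $x_j\ne0$ and $x_j^2\ge2\tau^2/m_i$. An index eligible in some round is eligible in all earlier ones.

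Let $H_i$ be the set of indices which are eligible in round $i$ and were not listed before it. Call round $i$ {\em good} if $|H_i|\le m_i$ and the sum of $x_j^2$ over the other unlisted $j\in H$ is at most $\varepsilon\tau^2$. In a good round, the squared norm of the unlisted entries outside $H_i$ is at most $2\tau^2$. By Corollary \ref{cor:search}, each $j\in H_i$ is then listed with conditional probability at least $0.9$.

Let $G_i$ be the event that all rounds before round $i$ are good. For $j$ eligible in all these rounds,
\begin{equation}\label{surv}
\Prob\{G_i,\ j\text{ is not listed before round }i\}\le10^{-i},\qquad0\le i\le I+1.
\end{equation}
We use this bound three times.

First, $\Prob\{G_i,\,|H_i|>m_i\}\le5^{-i}k/M$. These probabilities sum to at most $0.025$.

Second, for $j\in H$ not eligible in round $I$, let $i_j$ be the first round in which it is not eligible. Summing over such $j$, put
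\[
X=\sum_jx_j^2\,1\{G_{i_j},\ j\text{ is not listed before round }i_j\}.
\]
Since $x_j^2\le2^{i_j+1}\tau^2/M$, \eqref{surv} gives $\bE\{X\}\le2k\tau^2/M$. Hence $X\le\varepsilon\tau^2$ except with probability $0.04$.

Third, the probability that $G_{I+1}$ holds and some index eligible in round $I$ is never listed is at most $k10^{-I-1}\le0.02$.

Outside these events, all rounds are good, by induction on $i$. Moreover, the sum of $x_j^2$ over the unlisted $j\in H$ is at most $X\le\varepsilon\tau^2$. Keeping the $k$ largest listed entries is at least as good as keeping the listed entries in $H$. Thus $\|\widehat x-x\|_2^2\le(1+\varepsilon)\tau^2$ with probability at least $0.9$. \qed

\end{document}
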